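# Exact confidence regions for the undermodelled least-squares estimate: why an upper bound on the order is not enough

Claude

*Autonomous unpublished manuscript*

## Abstract

An ARX model with $m$ parameters is fitted by least squares to stationary Gaussian data from a rational system that need not belong to the model class. We ask whether the limit of the estimate has a useful confidence region whose finite sample coverage *equals* a prescribed level. For systems with at most $p$ poles, feedback allowed, the answer depends on whether the bound $p$ is attained.

Every exact region is inconsistent at almost every system with at most $p-2(m+2^m-1)$ poles, even if a stability margin is known. The cause is a mean value identity that holds for every sample size. Two superfluous poles already prevent an exact region from approaching the classical ellipsoid. In open loop, for sufficiently generous order bounds, we prove the identity for FIR models and the second obstruction for stable ARX models.

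Conversely, we construct a randomised region that is exact on the whole class and approaches the classical ellipsoid at every system with exactly $p$ simple non-zero poles.

*Keywords:* System identification; Least squares; Undermodelling; Exact confidence regions; Finite sample properties

## 1. Introduction

This paper concerns finite sample confidence regions for $\theta^*$, the parameter of the best predictor in a model class that need not contain the system. Weyer and Campi (2002) obtained conservative ellipsoids for $\theta^*$ from an upper bound on the system order, a stability margin and some bounds on gains. Much sharper error bounds under misspecification are now available, e.g. Ziemann, Tu, Pappas, and Matni (2023).

When the system belongs to the model class, the conservatism can be removed altogether (Campi & Weyer, 2005; Csáji, Campi, & Weyer, 2015). The Sign-Perturbed Sums (SPS) region for ARX systems has exact coverage, is consistent, and is asymptotically contained in a slightly inflated classical ellipsoid (Carè, Weyer, Csáji, & Campi, 2024).

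Less is known under undermodelling. Guaranteed regions for impulse response coefficients can be obtained from a designed input (Campi, Ko, & Weyer, 2009), and undermodelling can be detected (Carè, Campi, Csáji, & Weyer, 2021). In one undermodelled simulation, Csáji et al. (2015) found that a 95% SPS region covered $\theta^*$ with frequency 0.9509. This raises the question whether some method has all three properties of SPS for $\theta^*$.

For Gaussian systems with feedback allowed, we show that no method has them if the order bound is too generous (Theorems 1 and 3, which also contain open-loop versions). We then show that all three can be achieved at systems that attain the bound with simple non-zero poles (Theorem 4).

In statistical terms, exact regions correspond to similar tests. Wijsman (1958) and Linnik (1968) studied these in incomplete exponential families, and Kiviet and Dufour (1997) gave finite sample tests for correctly specified dynamic regressions. Zhang, Ramdas, and Wang (2024) relate exact testability to the linear span of the null distributions. Theorem 1 identifies mixtures of alternatives that no exact test distinguishes from the null.

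Section 2 describes the setting and Section 3 gives the results. The longer proofs are in the appendices.

## 2. Identification setting

### 2.1. The data generation mechanism

The process $z(t)=[y(t),u(t)]^{\mathrm T}$ is stationary and Gaussian with zero mean. We put $r_k=Ez(t+k)z(t)^{\mathrm T}$ and identify a system with its spectral density $\Phi(\omega)=\sum_k r_ke^{-i\omega k}$.

Polynomials are written in a variable $x$, which stands for the backward shift or for $e^{-i\omega}$. The *roots* of a polynomial with constant term 1 are the reciprocals of its zeros. We fix $\eta\in(0,1]$ and an integer $\ell\ge n$, where $n$ is the model order defined below.

The open-loop class $\mathcal O(k)$ follows Weyer and Campi (2002), without their bounds on $B_0$:

$$y=G_0u+H_0e,\quad u=V_0w,\qquad G_0=\frac{B_0}{A_0},\quad H_0=\frac{C_0}{D_0},\quad V_0=\frac{R_0}{S_0}.$$

Here $e$ and $w$ are independent white noises with positive variances. All degrees are at most $k$ and $B_0(0)=0$. The other five polynomials have constant term 1 and roots of modulus less than $\eta$.

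The class $\mathcal S(p)$ also allows feedback. It consists of the densities

$$\Phi=\Gamma/|a|^2. \tag{1}$$

The real polynomial $a$ has $a(0)=1$, degree at most $p$, and roots (the poles) of modulus less than $\eta$. The matrix $\Gamma$ is an everywhere positive definite trigonometric polynomial of degree at most $p+\ell$. Thus $\mathcal O(k)\subset\mathcal S(3k)$.

A member of $\mathcal S(p)$ is *regular* if it has $p$ simple non-zero poles, none of which cancels. That is,

$$r_k=\sum_{i=1}^pC_ip_i^k\quad(k>\ell),\qquad C_i\ne0,\quad p_i\text{ distinct and non-zero}. \tag{2}$$

Generic members of $\mathcal S(p)$ are regular. So are generic members of $\mathcal O(k)$, with $p=3k$.

### 2.2. Model class

Let $n_a\ge0$, $n_b\ge1$, $m=n_a+n_b$ and $n=\max(n_a,n_b)$. The regressor and prediction error are

$$\phi(t)=[-y(t-1),\dots,-y(t-n_a),u(t-1),\dots,u(t-n_b)]^{\mathrm T},$$

$$\varepsilon(t,\theta)=y(t)-\phi(t)^{\mathrm T}\theta=A(x)y(t)-B(x)u(t).$$

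We call $\theta$ *irreducible* if $x^{n_a}A(1/x)$ and $x^{n_b}B(1/x)$ have no common zero. FIR models ($n_a=0$) are always irreducible.

### 2.3. The identification criterion

The data are $z(1-n),\dots,z(N)$. The estimate $\hat\theta_N$ minimises $\sum_{t=1}^N\varepsilon^2(t,\theta)$, and $\theta^*=\theta^*(\Phi)$ minimises $E\varepsilon^2(t,\theta)$. Put

$$s(t,\theta)=\phi(t)\varepsilon(t,\theta),\qquad R=E\phi(t)\phi(t)^{\mathrm T},\qquad Q=\sum_kEs(k,\theta^*)s(0,\theta^*)^{\mathrm T}.$$

Both matrices are positive definite (see Lemma A.1 for $Q$). Fix $\delta\in(0,1)$ and let $\chi$ be the $1-\delta$ quantile of the $\chi^2_m$ distribution. The classical ellipsoid of asymptotic theory (Ljung, 1999) is $\mathcal E_N(1)$, where

$$\mathcal E_N(b)=\{\theta:N(\theta-\hat\theta_N)^{\mathrm T}RQ^{-1}R(\theta-\hat\theta_N)\le b\chi\}.$$

A region $\Theta_N$ may depend on the data and on independent random numbers. It is

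- *exact* on a class if $Pr\{\theta^*\in\Theta_N\}=1-\delta$ for every member;
- *consistent* at a system if $Pr\{\theta\in\Theta_N\}\to0$ for each $\theta\ne\theta^*$;
- *asymptotically classical* at a system if, for every $\epsilon>0$, the inclusions $\mathcal E_N(1-\epsilon)\subset\Theta_N\subset\mathcal E_N(1+\epsilon)$ hold with probability tending to one.

## 3. The main results

The first result says that, averaged over a fixed sphere of systems, an exact region covers a wrong value just as often as the right one.

**Theorem 1.** *Put $J=m+2^m-1$. Let $\theta_0=\theta^*(\Phi_0)$ be irreducible, and let $\mathcal C$ be either*

*(i) $\mathcal S(p)$, where $\Phi_0\in\mathcal S(p_0)$ and $p\ge p_0+2J$; or*

*(ii) $\mathcal O(k)$, where $n_a=0$, $\Phi_0\in\mathcal O(k_0)$ and $k\ge3k_0+n+2J$.*

*There are $\rho_0>0$ and systems $\Phi_\tau=\Phi_0+\sum_{i=1}^m\tau_i\Psi_i\in\mathcal C$, $|\tau|<\rho_0$, with $\theta^*(\Phi_\tau)\ne\theta_0$ for $\tau\ne0$, such that the following holds. For every $N$, every region that is exact on $\mathcal C$, and every $\rho\in(0,\rho_0)$,*

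$$\operatorname*{average}_{|\tau|=\rho}\ Pr_{\Phi_\tau}\{\theta_0\in\Theta_N\}=1-\delta. \tag{3}$$

**Proof.** See Appendix A.

The sphere does not shrink with $N$. By Fatou's lemma, a sequence of exact regions is therefore inconsistent at some system on each sphere.

For a one-parameter FIR model, four superfluous poles suffice in case (i). The sphere then consists of two systems, and under each of them the wrong value is covered with probability at least $1-2\delta$ for all $N$.

The margin $\eta$ is arbitrary, so knowing it does not help. The theorem also applies to distribution-free methods, since these must be exact for Gaussian noise in particular.

In case (i) the failure occurs almost everywhere.

**Corollary 2.** *Let $p\ge p_0+2J$ and let $\Theta_N$ be exact on $\mathcal S(p)$ for all $N$. For every denominator $a$ of $\mathcal S(p_0)$ and Lebesgue almost every numerator $\Gamma$ of that class,*

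$$\sup_{\theta\ne\theta^*}\ \limsup_{N\to\infty}Pr\{\theta\in\Theta_N\}\ge1-\delta. \tag{4}$$

**Proof.** For fixed $a$ the numerators form an open convex set. The resultant that decides irreducibility of $\theta^*$ is analytic on this set. It is non-zero for $y(t)=u(t-n_b)+e(t)$ with white $u$, so $\theta^*$ is irreducible for almost every $\Gamma$.

Take such a $\Gamma_0$, with optimal parameter $\theta_0$. In case (i), the directions $\Psi_i$ of Section A.4 depend only on $\theta_0$ and leave $a$ unchanged. They are complementary to the subspace of numerators for which $Es(t,\theta_0)=0$, and (3) holds as long as the densities stay positive definite.

Form a cylinder around $\Gamma_0$ as the product of a small ball in this subspace and an equally small ball in $\tau$. By (3), the average of $Pr\{\theta_0\in\Theta_N\}$ over the cylinder is $1-\delta$.

Let $b<1-\delta$. By Fatou's lemma, the set where the left-hand side of (4) is at most $b$ fills at most a fraction $\delta/(1-b)<1$ of each such cylinder, in outer measure. By the Lebesgue density theorem this set is null. Now let $b$ increase to $1-\delta$. □

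Agreement with asymptotic theory is lost much sooner.

**Theorem 3.** *Let $\Theta_N$ be exact on $\mathcal C$ for all $N$, where $\mathcal C$ is either*

*(i) $\mathcal S(p)$, with $\Phi_0\in\mathcal S(p-2)$; or*

*(ii) $\mathcal O(k)$, with $\Phi_0\in\mathcal O(k_0)$, where the polynomial $A$ of $\theta^*(\Phi_0)$ has no zero in $|x|\le1$ and $k$ is sufficiently large, depending on $\Phi_0$, $n_a$ and $n_b$.*

*Then $\Theta_N$ is not asymptotically classical at $\Phi_0$.*

**Proof.** See Appendix B.

Undermodelling alone does not cause these failures, as the last result shows.

**Theorem 4.** *For every $p\ge1$ there are randomised regions $\Theta_N$, constructed from the data and $p,\ell,n_a,n_b,\delta$ alone, that are exact on $\mathcal S(p)$ for every $N$ and asymptotically classical at every regular member of $\mathcal S(p)$. One may take $\eta=1$.*

**Proof.** See Appendix C.

Theorem 4 is an existence result, and we do not propose its construction for practical use. The constants are large, and below a threshold $N_0(p,\ell,n_a,n_b,\delta)$ the region ignores the data.

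## 4. Concluding remarks

For Gaussian systems with feedback allowed, exact coverage under undermodelling has no asymptotic cost when the number of poles is known and the poles are simple and non-zero. With a sufficiently generous upper bound on that number, exact coverage is incompatible with consistency. A user who has only such a bound, and wants shrinking regions, must accept an inequality for the coverage.

We do not know the smallest number of superfluous poles that forces inconsistency, or the effect of a single superfluous pole. It also remains open whether exactness and consistency are compatible on $\mathcal O(k)$ when $n_a\ge1$.

## Appendix A. Proof of Theorem 1

Section A.2 shows that the exclusion probability satisfies a wave equation at each frequency. Section A.3 shows that superfluous poles extend exactness to systems with added sinusoids. Section A.4 combines these facts. The final mean value step is modelled on the theorem of Ásgeirsson (1937) for ultrahyperbolic equations.

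### A.1. Notation

Fix $N$ and $\theta_0$. Let $\mathcal H$ be the space of real matrix sequences $(h_k)_{|k|<N+n}$ with $h_{-k}=h_k^{\mathrm T}$. The function

$$\beta(r)=Pr_r\{\theta_0\notin\Theta_N\}$$

is defined for all $r\in\mathcal H$ with positive definite block Toeplitz matrix. It is real analytic there, being the integral of a bounded function against a Gaussian density. We write $\partial_h$ for the derivative in direction $h$.

The map $c(r)=E_rs(t,\theta_0)$ is linear, and $\theta^*=\theta_0$ if and only if $c(r)=0$.

For Hermitian $F$, let $\sigma(F,\omega)\in\mathcal H$ be the sequence $\operatorname{Re}(Fe^{i\omega k})$. Let $\langle\cdot\rangle$ denote the average over $\omega\in(0,\pi)$. The sequence with density $\Psi$ is then $\langle\sigma(\Psi(\omega),\omega)\rangle$.

Define polynomial row vectors by $\varepsilon(t,\theta_0)=\mathbf e(x)z(t)$ and $\lambda^{\mathrm T}\phi(t)=\mathbf l_\lambda(x)z(t)$. Thus $\mathbf e=(A,-B)$ and $\mathbf l_\lambda=(l_1,l_2)$, with $\mathbf l_\lambda(0)=0$. Put

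$$M_\lambda=\tfrac12(\mathbf e^*\mathbf l_\lambda+\mathbf l_\lambda^*\mathbf e),\qquad P_\lambda=Al_2+Bl_1.$$

Direct calculation gives

$$\lambda^{\mathrm T}c(\sigma(F,\omega))=\operatorname{tr}(M_\lambda(\omega)F),\qquad \det M_\lambda=-\tfrac14P_\lambda(x)P_\lambda(1/x). \tag{A.1}$$

The polynomial $P_\lambda$ is a combination of $x,\dots,x^m$. If $\theta_0$ is irreducible, the Sylvester map $\lambda\mapsto P_\lambda$ is injective.

We shall use that $2\times2$ matrices with commuting entries satisfy

$$\det(X-Y)=\det X-\operatorname{tr}(X\operatorname{adj}Y)+\det Y,\qquad \operatorname{tr}(Y\operatorname{adj}Y)=2\det Y.$$

**Lemma A.1.** *If $\theta_0=\theta^*(\Phi)$, then $M_\lambda\not\equiv0$ for $\lambda\ne0$, and $Q$ is positive definite.*

**Proof.** Write $\mathbf e=g\mathbf e_0$, where $g(0)=1$ and $\mathbf e_0$ has coprime entries. Suppose $M_\lambda\equiv0$. Then $P_\lambda=0$, so $\mathbf l_\lambda=l\mathbf e_0$ for a polynomial $l$ with $l(0)=0$. Moreover $\operatorname{Re}(l/g)=0$ on the unit circle.

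Optimality of $\theta_0$ makes $g$ the optimal prediction error filter of its degree for the process $\mathbf e_0z$. Such a filter has no zero in $|x|\le1$. Hence $l/g$ is constant, so $l=0$ and $\lambda=0$.

Finally, $\lambda^{\mathrm T}Q\lambda=2\langle\operatorname{tr}[(M_\lambda\Phi)^2]\rangle$ by the Gaussian fourth moment formula. □

### A.2. A wave equation at each frequency

Define a Hermitian matrix $\mathbf D(\omega)$ of first order operators by $\partial_{\sigma(F,\omega)}=\operatorname{tr}(F\mathbf D(\omega))$.

**Lemma A.2.** *For every $\omega$, $(\det\mathbf D(\omega))\beta=0$.*

**Proof.** The characteristic function of the data is $\exp(-\frac12\sum_{s,t}\xi_s^{\mathrm T}r_{s-t}\xi_t)$. The operator $\mathbf D(\omega)$ multiplies it by $-\frac12vv^*$, where $v=\sum_t\xi_te^{-i\omega t}$. This matrix is singular. Hence $\det\mathbf D(\omega)$ annihilates the Gaussian density, and so also $\beta$. □

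### A.3. Adding sinusoids

Let $r^\tau$, $\tau\in\mathbb R^m$, be a family of systems, polynomial in $\tau$, such that $c(r^0)=0$ and $\tau\mapsto c(r^\tau)$ has a non-singular Jacobian at 0. We consider two situations.

- **(S)** For small $\tau$ the family lies in $\mathcal S(p_0)$, and the region is exact on $\mathcal S(p_0+2J)$.
- **(O)** For small $\tau$ the family lies in $\mathcal O(k_1)$, and the region is exact on $\mathcal O(k_1+2J)$. The input spectrum $\Phi_u$ is fixed. The plant $G_\tau$ and the noise spectrum $\Phi_v^\tau$ have fixed denominators and are polynomial in $\tau$.

In this subsection $J$ is any positive integer.

**Lemma A.3.** *Let $\omega_1,\dots,\omega_J\in(0,\pi)$ be distinct. For small Hermitian $F=(F_1,\dots,F_J)$, let $\tau(F)$ be the small solution of $c(r^\tau+\sum_j\sigma(F_j,\omega_j))=0$. In both situations,*

$$\beta\Big(r^{\tau(F)}+\sum_j\sigma(F_j,\omega_j)\Big)=\delta. \tag{A.2}$$

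**Proof.** We introduce a family $r(\vartheta,\tau,\pi)$ with a damping factor $\vartheta\in(0,1)$ and extra parameters $\pi$.

In situation (S), let $\pi=F$ and add $\sum_j\vartheta^{|k|}\sigma(F_j,\omega_j)_k$ to $r^\tau_k$.

In situation (O), let $\pi=(s_j,g_j,v_j)_j$, with $s_j,v_j$ real and $g_j$ complex. Let $K_j$ be the density of the sequence $\vartheta^{|k|}\cos\omega_jk$, and put $\vartheta'=1-\sqrt{1-\vartheta}$. Use the input spectrum $\Phi_u+\sum s_jK_j$, the noise spectrum $\Phi_v^\tau+\sum v_jK_j$, and the plant

$$G_\tau+2(1-\vartheta')\sum_j\sum_{k\ge1}\vartheta'^k\operatorname{Re}(g_je^{i\omega_jk})x^k.$$

In both situations $r(\vartheta,\tau,0)=r^\tau$. The family is polynomial in $(\tau,\pi)$, with coefficients analytic in $\vartheta$. All degrees grow by at most $2J$, and the new roots are small when $\vartheta$ is. So for small $\vartheta$, and then small $(\tau,\pi)$, the system lies in the class on which the region is exact.

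As $\vartheta\to1$, the coefficients converge to those of $r^\tau+\sum\sigma(F_j,\omega_j)$. In situation (O) this holds with

$$F_j=\begin{bmatrix}s_j|\gamma_j|^2+v_j&s_j\gamma_j\\ s_j\bar\gamma_j&s_j\end{bmatrix},\qquad \gamma_j=G_\tau(e^{-i\omega_j})+g_j. \tag{A.3}$$

Indeed, $K_j$ concentrates at $\pm\omega_j$ on the scale $1-\vartheta$. The added part of the plant is bounded, tends to $g_j$ on that scale near $\omega_j$, and tends to zero away from the points $\pm\omega_j$.

Now solve $c(r(\vartheta,\tau,\pi))=0$ for $\tau$ and substitute the solution into $\beta-\delta$. Each Taylor coefficient at $\pi=0$ is a polynomial in the coefficients of the family, because the Jacobian to be inverted does not depend on $\vartheta$. By exactness it vanishes for small $\vartheta$. By analyticity it vanishes on $(0,1)$, and therefore in the limit. Thus (A.2) holds for the $F$ arising from small $\pi$, which settles (S).

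In situation (O), the limiting solution $\tau$ is zero when all $s_j$ and $v_j$ are zero. Hence $\pi\mapsto(s_j,\gamma_j,v_j)_j$ has a non-singular triangular Jacobian at 0. By (A.3), the resulting $F$ fill open sets arbitrarily close to 0. Analyticity in $F$ completes the proof. □

### A.4. The mean value identity

*The family.* Put $\mu=1$ in case (i) and $\mu=\Phi_u$ in case (ii). By irreducibility, the quadratic form

$$-\langle\mu\operatorname{tr}(M_\lambda\operatorname{adj}M_\lambda)\rangle=\tfrac12\langle\mu|P_\lambda|^2\rangle$$

is positive definite. Choose an orthonormal basis $\lambda_1,\dots,\lambda_m$ for it and put

$$M_i=M_{\lambda_i},\qquad \Psi_i=-\mu\operatorname{adj}M_i.$$

Let $h_i$ be the sequence with density $\Psi_i$, and let $r^\tau=r^0+\sum\tau_ih_i$. By (A.1), $\lambda_i^{\mathrm T}c(r^\tau)=\tau_i$. Thus $\theta^*(\Phi_\tau)\ne\theta_0$ for $\tau\ne0$.

In case (i), $\Psi_i$ has degree at most $n\le\ell$. So $\Phi_\tau\in\mathcal S(p_0)$ as long as it is positive definite, and we are in situation (S).

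In case (ii), put $P=\frac12\sum\tau_iP_{\lambda_i}$. Then $\Phi_\tau$ is the open-loop system with input spectrum $\Phi_u$, plant $G_0+P$ and noise spectrum

$$\Phi_v^0-\big(2\operatorname{Re}[\bar P(G_0-B)]+|P|^2\big)\Phi_u.$$

Writing this over $|A_0D_0S_0|^2$ shows that we are in situation (O), with $k_1=3k_0+n$.

*Operators that annihilate $\beta-\delta$ at $r^0$.* Write $\partial_i=\partial_{h_i}$, $\Delta=\sum\partial_i^2$ and

$$\mathbf T(\omega)=\mathbf D(\omega)-\sum_iM_i(\omega)\partial_i.$$

Since $\tau_i(F)=-\sum_j\operatorname{tr}(M_i(\omega_j)F_j)$, differentiating (A.2) with respect to $F_j$ applies $\mathbf T(\omega_j)$. Hence

$$\mathcal P(\beta-\delta)(r^0)=0 \tag{A.4}$$

whenever $\mathcal P$ is a polynomial, of any degree, in the entries of $\mathbf T$ at no more than $J$ frequencies.

Let $\equiv$ denote congruence modulo the ideal generated by the operators $\det\mathbf D(\omega)$. By Lemma A.2, congruent operators agree on $\beta-\delta$. Our normalisation gives $\langle\mu\det\mathbf T\rangle=\langle\mu\det\mathbf D\rangle+\Delta-\frac12\Delta$, so

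$$\Delta\equiv2\langle\mu\det\mathbf T\rangle. \tag{A.5}$$

This expresses $\Delta^k$ through $k$ frequencies. We next show that $J$ frequencies suffice for every $k$.

*Reduction of high powers.* Fix distinct $\omega_1,\dots,\omega_m\in(0,\pi)$. Let $\mathcal R$ be the real algebra generated by the real and imaginary parts of the entries of $\mathbf T(\omega_1),\dots,\mathbf T(\omega_m)$. Put $q_j(\tau)=\det\sum_i\tau_iM_i(\omega_j)$. Expanding $\det\mathbf D(\omega_j)\equiv0$ gives

$$q_j(\partial)\equiv-\det\mathbf T(\omega_j)-\sum_i\operatorname{tr}\big(\mathbf T(\omega_j)\operatorname{adj}M_i(\omega_j)\big)\partial_i. \tag{A.6}$$

The forms $q_1,\dots,q_m$ have no common complex zero other than 0. At such a zero, by (A.1), the polynomial $x^{-1}\sum\tau_iP_{\lambda_i}$ would vanish at one of $e^{\pm i\omega_j}$ for each $j$. Its degree is less than $m$, so it is zero, and $\tau=0$.

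By Bézout's theorem, $\mathbb R[\tau]/(q_1,\dots,q_m)$ therefore has dimension $2^m$. Take a homogeneous basis. The right-hand side of (A.6) has degree at most one in $\partial$, with coefficients in $\mathcal R$. By induction on the degree, the basis generates $\mathcal R[\partial_1,\dots,\partial_m]$, modulo the ideal, as an $\mathcal R$-module.

By the Cayley–Hamilton theorem for modules (Eisenbud, 1995, Theorem 4.3), an endomorphism of a module with $2^m$ generators satisfies a monic equation of degree $2^m$. Apply this to multiplication by $\Delta$. For every $k$ we obtain $\mathcal P_{kj}\in\mathcal R$ such that

$$\Delta^k\equiv\sum_{j<2^m}\mathcal P_{kj}\Delta^j\equiv\sum_{j<2^m}\mathcal P_{kj}\big(2\langle\mu\det\mathbf T\rangle\big)^j.$$

Each term is an average of polynomials involving at most $m+2^m-1=J$ frequencies. By (A.4), $\Delta^k(\beta-\delta)(r^0)=0$ for all $k\ge0$.

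*Conclusion.* By Pizzetti's formula, the mean of an analytic function $f$ over a small sphere $|\tau|=\rho$ is $\sum_kc_k\rho^{2k}\Delta^kf(0)$, with constants $c_k$ depending only on $m$. So the spherical mean of $\beta(r^\tau)$ equals $\delta$ for small $\rho$. The mean is analytic in $\rho$ while the densities in the ball remain positive definite. This proves (3) with $\rho_0$ independent of $N$. □

## Appendix B. Proof of Theorem 3

Let $\theta_0=\theta^*(\Phi_0)$. In this appendix $M_i$ corresponds to the standard basis of $\mathbb R^m$.

*The family.* In case (i), use $\Phi_0+\sum\tau_iM_i$. Its Jacobian is a Gram matrix, which is non-singular by Lemma A.1.

In case (ii), perturb the noise spectrum by even trigonometric polynomials, and the plant by polynomials $G$ with $G(0)=0$. Suppose $\lambda^{\mathrm T}c$ is stationary under all these perturbations. The first kind gives $\operatorname{Re}(l_1/A)=0$ on the unit circle, so $l_1=0$. The second then gives $\langle\Phi_u\operatorname{Re}(l_2\overline{AG})\rangle=0$, and letting $G$ approach $l_2/A$ yields $l_2=0$. Hence some $m$ of the perturbations have a non-singular Jacobian.

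In both cases Lemma A.3 applies with one frequency.

*An identity for each $N$.* Reparametrise so that $c(r^\tau)=\tau$. Let $T_i$ and $T_{ij}$ be the first and second derivatives of $r^\tau$ at 0. Let $h_i$ have density $-\operatorname{adj}M_i$, and put $W_{ij}=c_j(h_i)$. The matrix $W$ is symmetric and $\lambda^{\mathrm T}W\lambda=\frac12\langle|P_\lambda|^2\rangle$, so it is positive semidefinite and non-zero.

Apply $\det(\partial/\partial F)$ to (A.2) at $F=0$, average over $\omega$, and use Lemma A.2. At $r^0$ this gives

$$\sum_i\partial_{h_i}\partial_{T_i}\beta-\tfrac12\sum_{i,j}W_{ij}\big(\partial_{T_i}\partial_{T_j}+\partial_{T_{ij}}\big)\beta=0. \tag{B.1}$$

*The limit.* Suppose the region is asymptotically classical at $\Phi_0$, and put $Z_N=(NQ)^{-1/2}\sum_{t=1}^Ns(t,\theta_0)$. The events $\{\theta_0\notin\Theta_N\}$ and $\{|Z_N|^2>\chi\}$ then differ by a set whose probability tends to zero.

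Let $h,h'$ have bounded densities, and let $L_h$ be the derivative of the log-likelihood in direction $h$. The second derivative of the likelihood, divided by the likelihood, equals $L_hL_{h'}-EL_hL_{h'}$ plus a centred quadratic form of variance $O(N)$.

The eigenvalues of the data covariance are bounded away from 0 and $\infty$. Hence the components of $(Z_N,L_h/\sqrt N,L_{h'}/\sqrt N)$ are centred quadratic forms in a standard normal vector, with operator norms $O(N^{-1/2})$. Their moments are bounded and all their joint limit laws are normal.

Differentiating $EZ_N$ gives $\operatorname{Cov}(Z_N,L_h/\sqrt N)=Q^{-1/2}c(h)$. Regressing on $Z_N$ in the limit, we obtain

$$N^{-1}\partial_h\partial_{h'}\beta\to\kappa\,c(h)^{\mathrm T}Q^{-1}c(h'),\qquad N^{-1}\partial_h\beta\to0.$$

Here $\kappa=E[(Z_1^2-1)\mathbf 1\{|Z|^2>\chi\}]>0$, with $Z$ standard normal in $\mathbb R^m$.

The left-hand side of (B.1), divided by $N$, therefore tends to $\frac\kappa2\operatorname{tr}(WQ^{-1})>0$. This is a contradiction. □

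## Appendix C. Proof of Theorem 4

Sections C.2 and C.3 turn the normal equations into bounded martingale differences that contain no unknown quantity other than $\theta$. Section C.4 builds an exact region from them, and Section C.5 determines its shape.

Obtaining bounded unbiased estimators of zero by integration by parts goes back to Wijsman (1958). Section C.4 uses the heat equation strategy of game-theoretic probability (Shafer & Vovk, 2001). Related uses in testing are Koning and van Meer (2025) and Ramdas and Martinez-Taboada (2026).

### C.1. Notation

Put $d=p+\ell$ and $K=\lceil\log N\rceil$, and let $\mathcal F_t$ be generated by $z(s)$, $s\le t$. The letter $C$ denotes constants independent of $N$.

Write $|a|^2=\sum_{|k|\le p}\alpha_kx^k$ and $\Gamma=\sum_{|k|\le d}\gamma_kx^k$. Collect $\alpha_0,\dots,\alpha_p$ and all entries of the $\gamma_k$ in a vector $\nu\in\mathbb R^D$, whose first entry is $\alpha_0>0$.

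By (1), the process $\zeta(t)=\sum_k\alpha_kz(t-k)$ satisfies $E\zeta(t+k)z(t)^{\mathrm T}=\gamma_k$, which is zero for $|k|>d$. Let $\xi$ be a linear combination of components of $\zeta(t)$, $t\in I$, and define

$$\nabla_\xi=\sum_s\operatorname{Cov}(\xi,z(s))\cdot\nabla_{z(s)},\qquad \mathcal A_\xi g=\xi g-\nabla_\xi g.$$

Let $g$ be a smooth function of finitely many samples, with $g$ and $\nabla g$ of polynomial growth. Gaussian integration by parts gives

$$E[\mathcal A_\xi g\mid z(s):\operatorname{dist}(s,I)>d]=0. \tag{C.1}$$

Fix a smooth function $\varphi:\mathbb R^2\to[0,1]$ that is 1 on the unit ball and has compact support. Put $\varphi_I=\prod_{t\in I}\varphi(z(t)/K)$. Let $\mathcal G$ be the event that all data satisfy $|z(t)|<K$. For each system, $Pr(\mathcal G^c)$ decays faster than any power of $N$.

### C.2. A bounded estimating function when $\nu$ is known

**Lemma C.1.** *There is a function $T(\nu,\theta)$ of $z(1-2p),\dots,z(h)$, with $h$ fixed, that has the following properties.*

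1. *It is affine in $\theta$ and a homogeneous polynomial of fixed degree $\kappa$ in $\nu$. Its coefficients are bounded by $CK^2$.*
2. *For every system in $\mathcal S(p)$, $E[T(\nu,\theta^*)\mid\mathcal F_{-p-d}]=0$.*
3. *On $\mathcal G$ it equals $\sum_j\pi_j(\nu)s(t_0+j,\theta)$, where $t_0=\ell+n+1$ and the $\pi_j$ are fixed polynomials. For regular systems, $\sum_j\pi_j(\nu)\ne0$.*

**Proof.** For $\alpha_p\ne0$, let $\rho_1,\dots,\rho_{2p}$ be the zeros of $x^p\sum\alpha_kx^k$. They occur in reciprocal pairs, so

$$\Pi(x)=\sum_j\Pi_jx^j=(x-1)^{-2p}\prod_{i,i'}(x-\rho_i\rho_{i'})$$

is a polynomial. Its coefficients are symmetric in the $\rho_i$, and hence polynomial in $\nu/\alpha_p$.

Assume first that $a$ has $p$ distinct non-zero roots $p_i$. The $\rho_i$ are then the distinct numbers $p_i^{\pm1}$. So $\Pi(1)\ne0$, while $\Pi(p_ip_{i'})=0$ for all $i,i'$.

The variable $a(x)z(t)$ is independent of $\mathcal F_0$ for $t>d$. Hence $\bar z(t)=E[z(t)\mid\mathcal F_0]$ is a combination of the $p_i^t$ for $t>\ell$. Also

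$$E[z(t)z(t')^{\mathrm T}\mid\mathcal F_0]=r_{t-t'}+\bar z(t)\bar z(t')^{\mathrm T}-E\bar z(t)\bar z(t')^{\mathrm T}.$$

Since $Es(t,\theta^*)=0$, it follows that $E[s(t,\theta^*)\mid\mathcal F_0]$ is a combination of the $(p_ip_{i'})^t$ for $t\ge t_0$. Therefore

$$Y(\theta)=\sum_j\Pi_js(t_0+j,\theta)\quad\text{satisfies}\quad E[Y(\theta^*)\mid\mathcal F_0]=0.$$

We now make $Y$ bounded. It is a sum of terms $vv'$, where $v,v'$ are components of $z(1),\dots,z(h)$. Solve the definition of $\zeta(t)$ repeatedly for $z(t+p)$. This gives $v=\hat v+\xi$, where $\hat v$ is linear in $z(1-2p),\dots,z(0)$ and $\xi$ is linear in the $\zeta(t)$, $t\ge1-p$. Similarly $v'=\hat v'+\xi'$.

Put $\varphi_-=\varphi_{[1-2p,0]}$, $\varphi_+=\varphi_{[1,h]}$, $f=\varphi_-(1-\varphi_+)$ and $g=f\hat v+\nabla_\xi f$. Replace $vv'$ by

$$\varphi_-vv'-\mathcal A_\xi(fv')-\mathcal A_{\xi'}g=\varphi_-\varphi_+vv'+g\hat v'+\nabla_{\xi'}g+f\nabla_\xi v'.$$

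By (C.1), the left-hand side has the same conditional mean given $\mathcal F_{-p-d}$ as $\varphi_-vv'$. The right-hand side is a polynomial in $\nu/\alpha_p$ with coefficients bounded by $CK^2$, and it equals $vv'$ on $\mathcal G$.

Make this replacement throughout $Y$, and multiply by a sufficiently high power $\alpha_p^\kappa$ to obtain $T$. Property 2 follows because $\varphi_-$ is $\mathcal F_0$-measurable.

Property 2 extends to all denominators by continuity. Those with $p$ distinct non-zero roots are dense, and the law of finitely many samples is continuous in total variation. □

### C.3. Eliminating $\nu$

**Lemma C.2.** *There is a statistic $\hat\nu\in\mathbb R^D$, bounded by $K^C$ and computed from an interval of $O(K)$ samples, with the following properties.*

1. *For every system in $\mathcal S(p)$, its conditional mean given all other data is parallel to $\nu$.*
2. *On $\mathcal G$ it equals a polynomial of fixed degree in the data. For a regular system, this polynomial is within $O(K^{-1/2})$ of a fixed non-zero multiple of $\nu$ in every $L^q$, $q<\infty$.*

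**Proof.** For $i,j\in\{1,2\}$ and $-d\le k\le d+p$, the quantity

$$\mathcal A_{\zeta_i(t)}\big(\varphi_{[t-d-p,t+d]}\,z_j(t-k)\big)$$

is linear in $\nu$. Arrange these quantities in a row $\nu^{\mathrm T}X(t)$. The matrix $X(t)$ depends only on the data and is bounded by $CK^2$.

Let $\bar X_1,\dots,\bar X_D$ be averages of $K$ consecutive $X(t)$, computed from disjoint windows. With $e_i$ the standard basis, put $x_i=\bar X_i\bar X_1^{\mathrm T}e_i$ and define $\hat\nu$ by

$$v^{\mathrm T}\hat\nu=\det[v,x_2,\dots,x_D]\quad\text{for all }v.$$

Let $v\perp\nu$, and expand the determinant along the coordinate in direction $\nu$. Each term is $\nu^{\mathrm T}\bar X_i$ times a factor that does not involve window $i$. By (C.1) it has zero conditional mean, which proves property 1.

Let $\Xi$ be the mean of $X(t)$ with the cut-off removed. Then $\nu'^{\mathrm T}\Xi=0$ says that

$$\sum_l\alpha'_lr_{k-l}=\gamma_k'\qquad(-d\le k\le d+p),$$

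where $\gamma_k'=0$ for $k>d$. For a regular system, (2) and the last $p$ equations give $\sum_l\alpha'_lp_i^{\pm l}=0$ for all $i$, by Vandermonde's determinant. So $\alpha'$ is proportional to $\alpha$, and the remaining equations make $\nu'$ proportional to $\nu$.

Thus the kernel of $\Xi\Xi^{\mathrm T}$ is spanned by $\nu$, and its adjugate is a non-zero multiple of $\nu\nu^{\mathrm T}$. Without cut-offs, $\bar X_i=\Xi+O(K^{-1/2})$ in every $L^q$. Hence $\hat\nu$ approaches the first column of the adjugate at that rate. This column is non-zero because $\alpha_0>0$. □

Divide the data into consecutive blocks of a common length $L+O(K)$, where $L=K^2$. In each block, first compute $\hat\nu_1,\dots,\hat\nu_\kappa$ from disjoint intervals. Then take $L$ consecutive time shifts $T_t$ of $T$, placed so that these intervals lie in the conditioning past of each shift. Define

$$Z_b(\theta)=\sum_tT_t[\hat\nu_1,\dots,\hat\nu_\kappa;\theta],$$

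where $b$ is the block index and the brackets denote the symmetric multilinear form associated with $T_t$. For every system in $\mathcal S(p)$,

$$E[Z_b(\theta^*)\mid\text{earlier blocks}]=0,\qquad |Z_b(\theta)|\le K^{C_1}(1+|\theta|^2)^{1/2}, \tag{C.2}$$

with $C_1$ independent of the system.

To prove the first statement, split each $\hat\nu_i$ into components parallel and orthogonal to $\nu$. A term containing an orthogonal component has zero conditional mean by Lemma C.2. The remaining term has zero conditional mean by Lemma C.1.

### C.4. The region

Let there be $b_2$ blocks, and put $b_0=\lfloor\sqrt{b_2}\rfloor$ and $b_1=b_2-b_0$. Suppressing the argument $\theta$, define

$$V=\frac1{b_0}\sum_{b\le b_0}Z_bZ_b^{\mathrm T}+(1+|\theta|^2)I,\qquad Y_b=(b_1V)^{-1/2}Z_b\quad(b>b_0).$$

By (C.2), $|Y_b|\le\vartheta:=K^{C_1}/\sqrt{b_1}$ for all data and all $\theta$. Put $\epsilon=1/K$ and

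$$S_b=\sum_{b_0<j\le b}Y_j,\qquad \Sigma_b=(1+\epsilon)I-\sum_{b_0<j\le b}Y_jY_j^{\mathrm T}.$$

Let $b^*$ be the first $b$ at which $\Sigma_b\succeq\vartheta^2I$ fails, or $b_2$ if there is none. Then $\Sigma_{b^*}\succeq0$, and so $\sum_{b_0<b\le b^*}|Y_b|^2\le2m$.

Let $H$ be a smooth non-decreasing function that is 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$. With $\xi$ standard normal in $\mathbb R^m$, put

$$g(v)=\epsilon+(1-2\epsilon)H\big(K(|v|^2-\chi_N)\big),\qquad F(v,\Sigma)=Eg(v+\Sigma^{1/2}\xi).$$

For large $N$ we can choose $\chi_N$ so that $F(0,(1+\epsilon)I)=\delta$, and then $\chi_N\to\chi$. The third derivatives of $g$ are $O(K^3)$. Define

$$\psi(\theta)=\delta+\sum_{b_0<b\le b^*}\nabla_vF(S_{b-1},\Sigma_{b-1})^{\mathrm T}Y_b.$$

If $\Sigma\succeq YY^{\mathrm T}$, then $F(v,\Sigma)=EF(v+\xi_1Y,\Sigma-YY^{\mathrm T})$. Expanding in $Y$, the second order terms cancel in

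$$F(v+Y,\Sigma-YY^{\mathrm T})-F(v,\Sigma)-\nabla_vF(v,\Sigma)^{\mathrm T}Y=O(K^3|Y|^3).$$

Summing over $b$ gives, for all data and all $\theta$,

$$|\psi(\theta)-F(S_{b^*},\Sigma_{b^*})|\le CK^3\vartheta\le\epsilon \tag{C.3}$$

once $N\ge N_0(p,\ell,n_a,n_b,\delta)$. Since $\epsilon\le F\le1-\epsilon$, we have $0\le\psi\le1$. For $N<N_0$ put $\psi\equiv\delta$.

With $U$ an independent uniform variable on $[0,1]$, the region is

$$\Theta_N=\{\theta:\psi(\theta)<U\}.$$

By (C.2), $\psi(\theta^*)-\delta$ is a sum of bounded martingale differences. Hence $Pr\{\theta^*\in\Theta_N\}=1-E\psi(\theta^*)=1-\delta$ on all of $\mathcal S(p)$.

### C.5. Asymptotic shape

Fix a regular system, and write $\tilde O(a_N)$ for $O_P(K^Ca_N)$. We use two standard facts.

First, all finite $L^q$ norms of Gaussian polynomials of bounded degree are equivalent.

Second, the maximal correlation between two jointly Gaussian families equals that between their linear spans (Kolmogorov & Rozanov, 1960). For a past and a future at distance $k$, it is at most $\sum_{j\ge k}\|r_j\|/\min_\omega\lambda_{\min}(\Phi)$, which decays exponentially.

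Consequently, consider functions of neighbouring blocks, each with variance at most $v$. A sum of $j$ consecutive such functions has variance at most $Cjv$. By the Rademacher–Menshov inequality, the largest centred partial sum is $O_P(\sqrt{b_2v}\log b_2)$.

On $\mathcal G$ we may replace $Z_b$ by its polynomial version. This changes its mean by less than any power of $1/N$. Write $Z_b(\theta)=Z_b(\theta^*)-R_b(\theta-\theta^*)$. By Lemmas C.1 and C.2 there is a constant $\bar\pi\ne0$ such that

$$\Big\|Z_b(\theta^*)-\bar\pi\sum_{t\in\text{block }b}s(t,\theta^*)\Big\|_2=O(\sqrt K),\qquad \|R_b-\bar\pi LR\|_2=O(L/\sqrt K).$$

Since $b_1L/N\to1$, the variance bounds give

$$\sum_{b>b_0}Z_b(\theta^*)=\bar\pi\sum_{t=1}^Ns(t,\theta^*)+o_P(\sqrt N), \tag{C.4}$$

$$\max_b\Big|\sum_{b_0<j\le b}Z_j(\theta^*)\Big|+\max_b\Big\|\sum_{b_0<j\le b}(R_j-ER_j)\Big\|=\tilde O(\sqrt N), \tag{C.5}$$

where $ER_j=L(\bar\pi R+o(1))$. The estimates below are uniform in $\theta$ over the stated ranges.

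*The range $|\theta-\theta^*|\le N^{-1/4}$.* The averages of $Z_bZ_b^{\mathrm T}$ over $b\le b_0$ and over $b>b_0$ are both within $\tilde O(N^{-1/4})$ of

$$EZ_b(\theta^*)Z_b(\theta^*)^{\mathrm T}=L(\bar\pi^2Q+o(1)).$$

The term $(1+|\theta|^2)I$ in $V$ dominates this error and is negligible compared with $L$. So, with probability tending to one, $\sum_bY_bY_b^{\mathrm T}\preceq I$ and $b^*=b_2$. Moreover $\Sigma_{b_2}=o_P(1)$. By (C.4), (C.5) and the normal equations,

$$S_{b_2}=\operatorname{sign}(\bar\pi)\big(Q^{-1/2}R+o_P(1)\big)\sqrt N(\hat\theta_N-\theta)+o_P(1).$$

By (C.3), for each fixed $\epsilon'>0$, the function $\psi$ tends to 0 on $\mathcal E_N(1-\epsilon')$. It tends to 1 on the part of this range outside $\mathcal E_N(1+\epsilon')$.

*The range $|\theta-\theta^*|>N^{-1/4}$.* Early stopping requires $\sum|Y_b|^2\ge1$. So in every case $b^*-b_0\ge\vartheta^{-2}\ge NK^{-C}$. By (C.5), with probability tending to one,

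$$\Big|\sum_{b_0<b\le b^*}Z_b(\theta)\Big|\ge NK^{-C}|\theta-\theta^*|.$$

Since $\|V\|\le K^C(1+|\theta|^2)$, it follows that $|S_{b^*}|\ge N^{1/4}K^{-C}\to\infty$. As $0\preceq\Sigma_{b^*}\preceq2I$, (C.3) shows that $\psi\to1$ on this range.

Thus, uniformly and in probability, $\psi\to0$ on $\mathcal E_N(1-\epsilon')$ and $\psi\to1$ outside $\mathcal E_N(1+\epsilon')$. Since $U$ is uniform, the region is asymptotically classical. □

## References

Ásgeirsson, L. (1937). Über eine Mittelwertseigenschaft von Lösungen homogener linearer partieller Differentialgleichungen 2. Ordnung mit konstanten Koeffizienten. *Mathematische Annalen*, 113, 321–346.

Campi, M. C., Ko, S., & Weyer, E. (2009). Non-asymptotic confidence regions for model parameters in the presence of unmodelled dynamics. *Automatica*, 45, 2175–2186.

Campi, M. C., & Weyer, E. (2005). Guaranteed non-asymptotic confidence regions in system identification. *Automatica*, 41, 1751–1764.

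Carè, A., Campi, M. C., Csáji, B. Cs., & Weyer, E. (2021). Facing undermodelling in Sign-Perturbed-Sums system identification. *Systems & Control Letters*, 153, 104936.

Carè, A., Weyer, E., Csáji, B. Cs., & Campi, M. C. (2024). Signed-Perturbed Sums estimation of ARX systems: Exact coverage and strong consistency. arXiv:2402.11528.

Csáji, B. Cs., Campi, M. C., & Weyer, E. (2015). Sign-Perturbed Sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. *IEEE Transactions on Signal Processing*, 63, 169–181.

Eisenbud, D. (1995). *Commutative algebra with a view toward algebraic geometry*. Springer.

Kiviet, J. F., & Dufour, J.-M. (1997). Exact tests in single equation autoregressive distributed lag models. *Journal of Econometrics*, 80, 325–353.

Kolmogorov, A. N., & Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and its Applications*, 5, 204–208.

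Koning, N. W., & van Meer, S. (2025). Anytime validity is free: Inducing sequential tests. arXiv:2501.03982.

Linnik, Yu. V. (1968). *Statistical problems with nuisance parameters*. American Mathematical Society.

Ljung, L. (1999). *System identification: Theory for the user* (2nd ed.). Prentice-Hall.

Ramdas, A., & Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

Shafer, G., & Vovk, V. (2001). *Probability and finance: It's only a game!* Wiley.

Weyer, E., & Campi, M. C. (2002). Non-asymptotic confidence ellipsoids for the least-squares estimate. *Automatica*, 38, 1539–1547.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Annals of Mathematical Statistics*, 29, 1028–1045.

Zhang, Z., Ramdas, A., & Wang, R. (2024). On the existence of powerful p-values and e-values for composite hypotheses. *Annals of Statistics*, 52. arXiv:2305.16539.

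Ziemann, I., Tu, S., Pappas, G. J., & Matni, N. (2023). The noise level in linear regression with dependent data. *Advances in Neural Information Processing Systems*, 36.
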